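# How Many Starts Make a Principal Component Algorithm Converge on Every Input?

Claude

*Autonomous unpublished manuscript*

## Abstract

Plumbley (1995) showed that the averaged dynamics of a class of Hebbian algorithms, with $N$ inputs and $M$ outputs, reach the principal subspace from almost every initial weight matrix. We study the cost of removing the word "almost". Let $\rho$ be the least number of fixed initial matrices such that, for every covariance matrix with a gap after its $M$th eigenvalue, at least one run succeeds. A known construction gives $\rho\le M(N-M)+1$. With $m=\min(M,N-M)$, we prove

$$\rho\ \ge\ M(N-M)+1-4m(2^m-1)\log_2N .$$

The construction is therefore asymptotically optimal when $2^m\log N=o(N)$, and in particular for every fixed number of outputs. The lower bound holds for all learning procedures whose final weights depend continuously on the covariance matrix. It also determines the Lusternik–Schnirelmann category of real Grassmannians of fixed rank up to an error $O(\log N)$. For larger $m$, we determine $\rho$ only up to a constant factor.

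**Keywords:** Principal component analysis, Hebbian algorithms, domain of attraction, restarts, lower bounds, rank condensers, Grassmannians.

## 1 Introduction

A linear network $y=Wx$ with an $M\times N$ weight matrix, $1\le M<N$, performs principal subspace analysis when the rows of $W$ span the $M$ leading eigenvectors of the input covariance matrix $\Sigma$. Write $P$ for the orthogonal projection onto the row space of $W$, and $P^*$ for the projection onto the principal subspace. The learning rules of Oja (1982), Williams (1985), Oja and Karhunen (1985) and Sanger (1989) all have an averaged equation of the form

$$\frac{dW}{dt}=W\Sigma-KW, \tag{1}$$

and differ in their choice of the $M\times M$ matrix $K$.

Plumbley (1995) introduced the Lyapunov function

$$I'=\tfrac12\left(\log\det(WP^*W^T)-\log\det(WW^T)\right)$$

and used it to prove that $P\to P^*$ whenever $WP^*W^T$ is initially nonsingular. A random start meets this condition with probability one. The condition involves the unknown $P^*$, however, and every particular start fails on some inputs. To succeed on all inputs we can run several networks from different starts. We ask how many are needed, and whether a different learning rule could manage with fewer.

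A list of starts that works for all inputs is known in complexity theory as a lossless rank condenser (Forbes & Guruswami, 2015). Lists of length $M(N-M)+1$ are known (Forbes, Saptharishi & Shpilka, 2014; Guruswami & Kopparty, 2016). Over the complex numbers, counting dimensions shows that this length is optimal. For real weights that argument fails, since the equations describing a bad input may have no real solution, and shorter lists do sometimes exist.

Real lower bounds come from topology, in the spirit of Smale (1987); see Dym, Lawrence and Siegel (2024) for related impossibility results in machine learning. For $m\ge3$, the best general bounds we know come from cup products in the cohomology of the Grassmannian (Borel, 1953; Berstein, 1976; Hiller, 1980; Stong, 1982). These miss the upper bound by a constant factor.

The article contains

- a) the exact condition for a list of starts to succeed, and the known construction (section 2);
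- b) a formulation that covers all continuous learning procedures (section 3);
- c) the classical lower bounds, and the reason they fall short (section 4); and
- d) a lower bound within $4m(2^m-1)\log_2N$ of the construction (section 5).

Item d) is the main result. To our knowledge, its asymptotic conclusion is new for every fixed $m\ge3$. The longer proofs are in the Appendix.

## 2 Convergence from Several Starts

Call $\Sigma$ *admissible* if it is symmetric positive definite and its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ satisfy $\lambda_M>\lambda_{M+1}$. We assume that $W(0)$ has rank $M$, that the solution of (1) exists for all $t\ge0$, and that $K$ is continuous along it. The space of real orthogonal projections of rank $M$ is the Grassmannian $\mathrm{Gr}(M,N)$. It has dimension $M(N-M)$.

Plumbley conjectured that his domain of attraction is maximal. This follows from the explicit solution familiar in the theory of Riccati equations (Shayman, 1986).

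**Lemma 2.1** *For admissible $\Sigma$, the solution of (1) satisfies $P(t)\to P^*$ if and only if $W(0)P^*W(0)^T$ is nonsingular.*

**Proof** See Appendix.

Call a list of starts $W_1,\dots,W_q$ *complete* if, for every admissible $\Sigma$, at least one of the $q$ runs converges to $P^*$. Let $\rho(M,N)$ be the least length of a complete list.

By Lemma 2.1, a list is complete exactly when, for every $P\in\mathrm{Gr}(M,N)$, some $W_jPW_j^T$ is nonsingular. Thus $\rho$ does not depend on $K$. It is also unchanged if we prescribe the eigenvalues of $\Sigma$, for instance as the distinct values that Plumbley assumes.

The following construction is the Wronskian design of Guruswami and Kopparty (2016).

**Theorem 2.2** *For real $s$, let $V(s)$ be the $M\times N$ matrix with entries $V(s)_{ij}=(d/ds)^{i-1}s^{j-1}$. For each admissible $\Sigma$, the start $V(s)$ fails for at most $M(N-M)$ values of $s$. Hence*

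$$\rho(M,N)\le M(N-M)+1. \tag{2}$$

**Proof** See Appendix.

## 3 Continuous Procedures and Odd Functions

### 3.1 Continuous Procedures

A *continuous procedure with $q$ networks* is a list of continuous maps

$$\Sigma\mapsto W_j(\Sigma)\in\mathbb R^{M\times N},\qquad j=1,\dots,q,$$

defined on the admissible matrices. One example is a smooth system of differential equations driven by $\Sigma$ and run for a fixed time from a fixed state. Another is any finite sequence of continuous updates. The networks may communicate with each other, and no locality is required.

We say that $\Sigma$ *defeats* the procedure if every matrix $W_j(\Sigma)P^*W_j(\Sigma)^T$ is singular. Each network then maps some nonzero vector of the principal subspace to zero. A fixed list of starts is a continuous procedure, and it is complete exactly when no input defeats it.

### 3.2 Odd Functions

Let $U$ range over the real $N\times M$ matrices with orthonormal columns. Call a continuous real function $f(U)$ *odd* if

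$$f(UR)=\det(R)\,f(U)$$

for every orthogonal $M\times M$ matrix $R$. Let $\gamma(M,N)$ be the least number of odd functions that have no common zero.

**Lemma 3.1** *Every continuous procedure with fewer than $\gamma(M,N)$ networks is defeated by some $\Sigma=I_N+P$ with $P\in\mathrm{Gr}(M,N)$. In particular, $\rho(M,N)\ge\gamma(M,N)$.*

**Proof** The functions $f_j(U)=\det\big(W_j(I_N+UU^T)\,U\big)$ are odd, so they have a common zero $U$. For $\Sigma=I_N+UU^T$ we have $P^*=UU^T$, and so $\det(W_jP^*W_j^T)=f_j(U)^2=0$ for every $j$. **QED.**

An odd function is a function of an oriented subspace that changes sign with the orientation. By taking orthogonal complements, restricting to a hyperplane, and adjoining a fixed vector, respectively, we obtain

$$\gamma(M,N)=\gamma(N-M,N),\qquad \gamma(M,N+1)\ge\gamma(M,N),\qquad \gamma(M+1,N+1)\ge\gamma(M,N). \tag{3}$$

## 4 Classical Lower Bounds

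### 4.1 One or Two Outputs

The Borsuk–Ulam theorem gives $\gamma(1,N)=N$, so (2) is exact when $m=1$.

For two outputs, suppose that $q$ odd functions have no common zero. Together with the inner product, they give an axial map $\mathbb{RP}^{N-1}\times\mathbb{RP}^{N-1}\to\mathbb{RP}^{q}$. The work of Davis (1984) on immersions of projective spaces then implies $q\ge2N-O(\log N)$. This case of our result is therefore not new, and it is the closest precedent for our proof.

### 4.2 Cup Products

For general $M$, a standard argument gives the correct order of magnitude.

**Theorem 4.1** *Every continuous procedure with at most $\lfloor M/2\rfloor\lfloor(N-M)/2\rfloor$ networks is defeated by some $\Sigma=I_N+P$ with $P\in\mathrm{Gr}(M,N)$.*

**Proof** See Appendix.

Together with the case $m=1$, this gives $\rho(M,N)>M(N-M)/9$ for all $M$ and $N$.

The method yields at most one more than the *cup-length*, which is the largest number of positive-degree cohomology classes with a nonzero product. To see its limit, let $N\ge3$ and let $N'<2N$ be the least power of two with $N'\ge N$.

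Over a field of characteristic other than 2, the Grassmannian has no nonzero class of degree one. In characteristic 2, every such class is a multiple of the Stiefel–Whitney class $w_1$. The splitting principle writes $w_1$ as a sum of classes whose $N$th powers vanish, so $w_1^{N'}=0$. All other factors have degree at least two. Over any field, therefore,

$$\text{cup-length}\ \le\ \tfrac12\big(M(N-M)+N'-1\big). \tag{4}$$

For fixed $m$ and large $N$, this is at most a fraction $\frac12+\frac1m+o(1)$ of the upper bound (2).

## 5 An Asymptotically Sharp Lower Bound

The powers of $w_1$ vanish early because the relevant multinomial coefficients are even. Those coefficients, however, contain only $O(m\log N)$ factors of two. We therefore look for an obstruction in which each factor of two costs a bounded number of dimensions.

For a nonzero element $a$ of a regular local ring with maximal ideal $\mathfrak m$, let $\operatorname{ord}a$ be the largest $k$ with $a\in\mathfrak m^k$.

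**Lemma 5.1** *For each $m\ge2$ there is a regular local ring $D$ of dimension $m$ and residue characteristic 2, with generators $y_1,\dots,y_m$ of its maximal ideal and an element $\Delta$, such that*

$$\operatorname{ord}2=2^m-1,\qquad \operatorname{ord}\Delta=\binom m2, \tag{5}$$

*and the following holds. If $d\ge m$ and $\gamma(m,2d)\le2n$, then*

$$\Delta\cdot(y_1+\dots+y_m)^n\in(y_1^d,\dots,y_m^d)D. \tag{6}$$

**Proof** See Appendix.

The use of generalized Euler classes follows Astey (1980) and Davis (1984). We work in Morava $E$-theory with height equal to the number of outputs, and $D$ is the ring of level structures of Drinfeld (1974). The connection between these rings and cohomology was developed by Hopkins, Kuhn and Ravenel (2000) and Strickland (1997).

The second ingredient is elementary. Let $\mathbb Z_{(2)}$ denote the rational numbers with odd denominator.

**Lemma 5.2** *Let $m\ge2$ and $0\le k\le d-1$. Put*

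$$n=m(d-1)-2k,\qquad v=\lfloor m\log_2d\rfloor .$$

*In the polynomial ring $\mathbb Z_{(2)}[y_1,\dots,y_m]$, every monomial $y^\beta$ of degree $n+k$ satisfies*

$$2^vy^\beta\in\big((y_1+\dots+y_m)^n,\ y_1^d,\dots,y_m^d\big).$$

**Proof** See Appendix.

Over the rationals, this is the strong Lefschetz property (Stanley, 1980), which Reid, Roberts and Roitman (1991) proved by differentiation. What we need in addition is the logarithmic bound on $v$. The two lemmas give our main theorem.

**Theorem 5.3** *Let $1\le M<N$ and $m=\min(M,N-M)$. Then*

$$\gamma(M,N)\ \ge\ b(M,N):=M(N-M)+1-4m(2^m-1)\log_2N. \tag{7}$$

*Consequently, if $q<b(M,N)$:*

1. *For any $q$ fixed starts and any prescribed admissible spectrum, there is a covariance matrix with that spectrum on which none of the $q$ runs of (1) converges to the principal subspace.*
2. *Every continuous procedure with $q$ networks is defeated by some $\Sigma=I_N+P$ with $P\in\mathrm{Gr}(M,N)$.*

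*In particular, $\rho(M,N)=(1-o(1))M(N-M)$ as $N\to\infty$ with $2^m\log N=o(N)$.*

**Proof** See Appendix.

In this range, independent Hebbian networks started as in Theorem 2.2 use asymptotically the fewest networks of any continuous procedure.

The defeating input in part 2 has repeated eigenvalues. By continuity, nearby inputs with distinct eigenvalues make all $q$ determinants $\det(W_jP^*W_j^T)$ arbitrarily small.

The theorem also limits random starts drawn from a finite set.

**Corollary 5.4** *If the initial weights in (1) are drawn from a distribution on $q$ matrices, then on some admissible input the failure probability is at least $\min\{1,(b(M,N)-1)/q\}$. There is such a distribution with failure probability at most $M(N-M)/q$ on every admissible input.*

**Proof** The $\min(q,\rho-1)$ most probable starts all fail on a common input, and $\rho\ge b(M,N)$. For the second statement, choose uniformly among $q$ distinct matrices $V(s)$. **QED.**

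Finally, let $\operatorname{cat}Z$ denote the Lusternik–Schnirelmann category of a space $Z$. This is the least $c$ such that $Z$ is covered by $c+1$ open sets, each contractible within $Z$.

**Corollary 5.5** *For $1\le m\le N/2$,*

$$m(N-m)-4m(2^m-1)\log_2N\ \le\ \operatorname{cat}\mathrm{Gr}(m,N)\ \le\ m(N-m).$$

*Moreover, $\operatorname{cat}SO(N)\ge N\log_2N-O(N\log\log N)$ as $N\to\infty$. This lower bound is asymptotically twice the mod 2 cup-length of $SO(N)$.*

**Proof** See Appendix.

The category and the mod 2 cup-length of $SO(N)$ agree for $N\le10$ (see Iwase, Kikuchi & Miyauchi, 2016). The corollary shows that they differ for all sufficiently large $N$.

## 6 Illustrative Examples

The case $N=4$, $M=2$ shows that real weights can beat the count $M(N-M)+1=5$. Let $J$ be the rotation of the plane through a right angle, and take

$$W_1=[I_2\ \ 0],\qquad W_2=[0\ \ I_2],\qquad W_3=[I_2\ \ I_2],\qquad W_4=[I_2\ \ J].$$

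If the first two starts fail, the principal subspace contains nonzero vectors $(0,w)$ and $(u,0)$, and these span it. If the third also fails, then $u$ and $w$ are parallel. In that case $u$ and $Jw$ are independent, so the fourth succeeds.

No three starts suffice. Given any three, choose a nonzero $u\in\ker W_1$. The two linear equations $\det[W_ju\ \ W_jw]=0$, for $j=2,3$, have a nonzero solution $w$ in the three-dimensional space $u^\perp$. All three starts fail when $u$ and $w$ span the principal subspace. Hence $\rho(2,4)=4$.

Theorem 5.3 shows that such savings are proportionally small when the input is large and the output small. In the table, the third column is a ceiling, from (4), on any lower bound obtainable from cup-length over a field.

| $N$ | $M$ | Ceiling on cup-length bounds | Lower bound (7) | Upper bound (2) |
|---|---|---|---|---|
| $64^2$ | 3 | 8,188 | 11,272 | 12,280 |
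| $256^2$ | 6 | 229,358 | 368,989 | 393,181 |
| $1024^2$ | 10 | 5,767,118 | 9,667,261 | 10,485,661 |

## 7 Conclusions

Plumbley's theorem shows that one random start suffices almost surely. We have shown that a guarantee for every admissible input takes $(1-o(1))M(N-M)$ fixed starts when $2^m\log N=o(N)$. In that range no continuous procedure can do asymptotically better, even if its networks communicate.

Two questions remain. When $m$ is much larger than $\log N$, the bound (7) is empty, and we know only that $\rho/(M(N-M))$ lies between $\frac14-o(1)$ and $1+o(1)$. For fixed $m\ge2$, we do not know whether the saving $M(N-M)+1-\rho$ can really be of order $\log N$.

## A Appendix: Proofs of Theorems

### A.1 Preliminaries

We use the following published results.

**(F1) Morava $E$-theory** (Goerss & Hopkins, 2004). For each $m\ge1$ there is an $E_\infty$ ring spectrum $E$ with these properties.

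- It is 2-periodic and its odd homotopy groups vanish.
- Its coefficient ring $E^0$ is a power series ring in $m-1$ variables over the Witt vectors of $\overline{\mathbb F}_2$. This is a complete regular local ring of dimension $m$.
- Its formal group law $+_F$ is a universal deformation of a formal group law of height $m$ over $\overline{\mathbb F}_2$. In particular, modulo the maximal ideal of $E^0$, the series $[2](T)=T+_FT$ is a unit multiple of $T^{2^m}$.

Complex vector bundles have Thom and Chern classes in this theory, which we place in degree zero by periodicity. The Whitney sum formula and the projective bundle theorem hold. For line bundles, $c_1(L\otimes L')=c_1(L)+_Fc_1(L')$.

**(F2) Level structures** (Drinfeld, 1974, Proposition 4.3; see also Strickland, 1997). There is a complete regular local ring $D$, finite and flat over $E^0$ and with the same residue field, with the following property. Its maximal ideal has generators $x_1,\dots,x_m$ such that

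$$\prod_{a\subseteq\{1,\dots,m\}}(T-x_a)\quad\text{divides}\quad[2](T)\quad\text{in }D[[T]].$$

Here $x_a$ is the $+_F$-sum of the $x_i$ with $i\in a$, and $x_\emptyset=0$.

**(F3) Module spectra** (Elmendorf et al., 1997). For a finite complex $X$, the function spectrum $\mathcal R=E^X$ is an $E_\infty$ ring with $\pi_j\mathcal R=E^{-j}(X)$. Its modules form a triangulated homotopy category with a tensor product $\otimes_{\mathcal R}$. This product preserves cofibre sequences and is $\pi_0\mathcal R$-bilinear on morphisms.

**(F4) Local algebra** (Bruns & Herzog, 1993).

- In a regular local ring, $\operatorname{ord}(ab)=\operatorname{ord}a+\operatorname{ord}b$.
- If $y_1,\dots,y_m$ is a regular system of parameters, then $(y_1\cdots y_m)^{d-1}\notin(y_1^d,\dots,y_m^d)$.
- The kernel of a surjection from a regular local ring of dimension $2m$ onto one of dimension $m$ is generated by $m$ elements.
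- A local ring that is finite and free over a regular local ring of dimension $m$ is Cohen–Macaulay of dimension $m$. Any $m$ nonunits of it with Artinian quotient form a regular sequence, in every order.

### A.2 Proof of Lemma 2.1

Along the solution, let $\Phi$ solve $d\Phi/dt=-K\Phi$ with $\Phi(0)=I_M$. Then $\Phi(t)$ is invertible and $W(t)=\Phi(t)W(0)e^{t\Sigma}$.

In an orthonormal eigenbasis, write $\Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $W(0)=[G\ \ H]$, where $\Lambda_1$ holds the $M$ largest eigenvalues. Then $W(0)P^*W(0)^T=GG^T$.

If $G$ is invertible, the row space of $W(t)$ is that of

$$[\,I_M\ \ \ e^{-t\Lambda_1}G^{-1}He^{t\Lambda_2}\,].$$

The second block has norm at most $\|G^{-1}H\|e^{-(\lambda_M-\lambda_{M+1})t}$, so $P(t)\to P^*$.

If $G$ is singular, choose $z\ne0$ with $z^TG=0$. Since $W(0)$ has full rank, $z^TH\neq0$. For every $t$, the row space contains the nonzero vector $[0\ \ z^THe^{t\Lambda_2}]$, which is orthogonal to the principal subspace. Hence $\|P(t)-P^*\|\ge1$ for all $t$. **QED.**

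### A.3 Proof of Theorem 2.2

The first $M$ columns of $V(s)$ form an invertible triangular matrix, so $V(s)$ has rank $M$.

Identify $\mathbb R^N$ with the polynomials of degree less than $N$. The principal subspace has a basis of monic polynomials with degrees $d_1<\dots<d_M\le N-1$. By Lemma 2.1, the start $V(s)$ fails exactly when the Wronskian of this basis vanishes at $s$.

The Wronskian has leading coefficient $\prod_{i<j}(d_j-d_i)\ne0$ and degree $\sum_j(d_j-j+1)\le M(N-M)$. It therefore has at most $M(N-M)$ real zeros. **QED.**

### A.4 Proof of Theorem 4.1

Let $\mathcal S$ be the tautological bundle over $\mathrm{Gr}(M,N)$, whose fibre at $P$ is the range of $P$. Let $p_1$ be its first rational Pontryagin class.

Suppose that no $I_N+P$ defeats a given procedure with $q$ networks. Let $O_j$ be the open set of those $P$ for which $W_j(I_N+P)$ maps the range of $P$ isomorphically onto $\mathbb R^M$. These sets cover the Grassmannian, and $\mathcal S$ is trivial over each of them. Thus $p_1$ lifts to cohomology relative to each $O_j$. Multiplying the lifts gives $p_1^q=0$.

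Put $a=\lfloor M/2\rfloor$ and $c=\lfloor(N-M)/2\rfloor$. We may assume $ac>0$. The Grassmannian contains a copy of $\mathrm{Gr}(2a,2a+2c)$, on which $\mathcal S$ is the tautological bundle plus a trivial bundle.

The rational cohomology ring of this copy is that of the Grassmannian of complex $a$-planes in $\mathbb C^{a+c}$ with degrees doubled, and $p_1$ corresponds to the first Chern class (Borel, 1953). Up to sign, that Chern class is a Kähler class on a compact manifold of complex dimension $ac$. Hence $p_1^{ac}\ne0$, and so $q>ac$. **QED.**

### A.5 Proof of Lemma 5.1

*Step 1: the ring.* Take $E$ and $D$ from (F1) and (F2), and let $\mathfrak m$ be the maximal ideal of $D$. Write

$$[2](T)=\varepsilon(T)\prod_a(T-x_a).$$

Reducing modulo $\mathfrak m$ shows that $\varepsilon(0)$ is a unit. Comparing coefficients of $T$ then shows that $2$ is a unit multiple of $\prod_{a\ne\emptyset}x_a$.

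Since $x_a\equiv\sum_{i\in a}x_i \pmod{\mathfrak m^2}$, each of these $2^m-1$ factors has order one. So does each $x_i-x_j$ with $i\ne j$. Thus (5) holds with

$$\Delta=\prod_{i<j}(x_i-x_j).$$

Put $e=x_1+_F\dots+_Fx_m$. Since $e-\sum_ix_i\in\mathfrak m^2$, we can write $e=\sum_iu_ix_i$ with $u_i\in1+\mathfrak m$. Define $y_i=u_ix_i$. The $y_i$ generate $\mathfrak m$, and for every $d$,

$$e=y_1+\dots+y_m,\qquad (x_1^d,\dots,x_m^d)D=(y_1^d,\dots,y_m^d)D. \tag{8}$$

*Step 2: a vanishing Euler class.* Consider the tuples $\xi=(\xi_1,\dots,\xi_m)$ in $\mathbb C^d$ that are orthonormal for the Hermitian inner product. Let $Y$ be their space modulo a sign on each vector, and let $X$ be their space modulo a complex phase on each vector.

The flag manifold $X$ carries line bundles $L_i=\mathbb C\xi_i$. The map $\pm\xi_i\mapsto\xi_i\otimes\xi_i$ identifies $Y$ with the fibre product over $X$ of the unit circle bundles of $L_1^{\otimes2},\dots,L_m^{\otimes2}$.

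Assume $\gamma(m,2d)\le2n$, and let $f_1,\dots,f_{2n}$ be odd functions with no common zero. Each $\xi$ is also a real orthonormal frame in $\mathbb R^{2d}$. The expressions

$$\big(f_{2j-1}(\xi)+\sqrt{-1}\,f_{2j}(\xi)\big)\,\xi_1\otimes\dots\otimes\xi_m,\qquad j=1,\dots,n,$$

are unchanged when any $\xi_i$ changes sign. Together they form a nowhere zero section over $Y$ of the sum of $n$ copies of $L_1\otimes\dots\otimes L_m$. The Euler class of this sum therefore vanishes:

$$c_1(L_1\otimes\dots\otimes L_m)^n=0\quad\text{in }E^0(Y). \tag{9}$$

*Step 3: the cohomology of $X$.* Let $S=E^0[[x_1,\dots,x_m]]$ and $A=E^0(X)$. We map $S$ to $A$ by $x_i\mapsto c_1(L_i)$, and to $D$ by $x_i\mapsto x_i$. We regard $e$ and $\Delta$ as elements of $S$. The image of $e$ in $A$ is $c_1(L_1\otimes\dots\otimes L_m)$.

The manifold $X$ is an iterated projective bundle. Hence $E^1(X)=0$, and $A$ is free over $E^0$ on the monomials $x^\alpha$ with $\alpha_j\le d-j$ for each $j$. Also $x_i^d=0$ in $A$, since $L_i$ is pulled back from $\mathbb{CP}^{d-1}$. In particular, $A$ is local.

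The orthogonal complement of $L_1\oplus\dots\oplus L_j$ has rank $d-j$. By the Whitney formula, the complete homogeneous symmetric polynomial

$$r_j=h_{d-j+1}(x_1,\dots,x_j)$$

therefore vanishes in $A$. This polynomial is monic of degree $d-j+1$ in $x_j$. Comparison with the monomial basis gives $A=S/\mathfrak a$, where $\mathfrak a=(r_1,\dots,r_m)$.

The divided difference identity

$$r_j=\sum_{i\le j}\frac{x_i^d}{\prod_{l\le j,\ l\ne i}(x_i-x_l)}$$

shows that

$$\Delta\,\mathfrak a\subseteq(x_1^d,\dots,x_m^d)S. \tag{10}$$

The map $S\to D$ is surjective, because it is a map of complete local rings with the same residue field and the $x_i$ generate $\mathfrak m$. By (F4), its kernel has $m$ generators $g_1,\dots,g_m$.

The ring $A/(g_1,\dots,g_m)=D/\mathfrak aD$ is Artinian, since its maximal ideal is generated by the nilpotent elements $x_i$. By (F4), the $g_i$ form a regular sequence in $A$, in every order. By (F2), $[2](x_i)=0$ in $D$, so

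$$c_1(L_i^{\otimes2})=[2](x_i)\in(g_1,\dots,g_m)A. \tag{11}$$

*Step 4: classes that vanish on $Y$.* We claim that

$$\ker\big(A\to E^0(Y)\big)\subseteq(g_1,\dots,g_m)A. \tag{12}$$

We use quotient modules as in Elmendorf et al. (1997, Chapter V). Let $\mathcal R=E^X$, and let $\mathcal R/g_i$ be the cofibre of multiplication by $g_i$. Since $g_i$ is not a zero divisor and $\mathcal R$ has no odd homotopy,

$$\pi_0(\mathcal R/g_i)=A/(g_i),\qquad \pi_1(\mathcal R/g_i)=0.$$

There is an exact sequence

$$\pi_1(\mathcal R/g_i)\to[\mathcal R/g_i,\mathcal R/g_i]_{\mathcal R}\to\pi_0(\mathcal R/g_i).$$

Its second map is therefore injective, and it sends multiplication by $g_i$ to zero. So $g_i$ acts on $\mathcal R/g_i$ by the zero morphism.

Now put

$$\mathcal Q=\mathcal R/g_1\otimes_{\mathcal R}\dots\otimes_{\mathcal R}\mathcal R/g_m .$$

Regularity of the sequence gives $\pi_0\mathcal Q=A/(g_1,\dots,g_m)$. By bilinearity, every element of $(g_1,\dots,g_m)A$ acts by the zero morphism on $\mathcal Q$, and hence on $\mathcal Q\otimes_{\mathcal R}\mathcal N$ for every $\mathcal R$-module $\mathcal N$.

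Factor $Y\to X$ as $Y=Y_m\to\dots\to Y_0=X$, where $Y_i\to Y_{i-1}$ is the circle bundle of the pullback of $L_i^{\otimes2}$. The Thom isomorphism gives Gysin cofibre sequences of $\mathcal R$-modules

$$E^{Y_{i-1}}\xrightarrow{\ [2](x_i)\ }E^{Y_{i-1}}\longrightarrow E^{Y_i}.$$

After tensoring with $\mathcal Q$, the first map is zero by (11). The second map is then injective on homotopy groups. Composing over $i$, we find that

$$\pi_0\mathcal Q\to\pi_0(\mathcal Q\otimes_{\mathcal R}E^Y)$$

is injective.

An element of $A$ that vanishes in $E^0(Y)$ also vanishes in $\pi_0(\mathcal Q\otimes_{\mathcal R}E^Y)$. By injectivity, it vanishes in $\pi_0\mathcal Q$. This proves (12).

*Step 5: conclusion.* By (9) and (12), $e^n\in\mathfrak a+(g_1,\dots,g_m)$ in $S$. Mapping to $D$ gives $e^n\in\mathfrak aD$. Multiplying by $\Delta$ and using (10) and (8) gives (6). **QED.**

### A.6 Proof of Lemma 5.2

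Put $\sigma=y_1+\dots+y_m$, and let $H_j$ be the part of degree $j$ in $\mathbb Z[y]/(y_1^d,\dots,y_m^d)$. Since $k+(n+k)=m(d-1)$, the correspondence $\beta_i\leftrightarrow d-1-\beta_i$ shows that $H_k$ and $H_{n+k}$ are free of the same rank. We bound the denominators in the inverse of the map

$$\sigma^n:H_k\to H_{n+k}.$$

Use $z=(y_1,\dots,y_{m-1})$ and $\sigma$ as polynomial coordinates. Since $k<d$, a basis of $H_k$ is

$$\phi_\mu=z^\mu\sigma^{k-|\mu|},\qquad \mu\in\mathbb Z_{\ge0}^{m-1},\quad|\mu|\le k.$$

Write $\partial^{[l]}=\partial^l/l!$ for divided derivatives in these coordinates. They preserve integer coefficients. For each $\mu$, put $r=k-|\mu|$ and define

$$T_\mu=\sum_{l=0}^r\binom{-n}{r-l}\,\sigma^l\,\partial_\sigma^{[l]}\,\partial_z^{[\mu]}.$$

For another index $\nu$, put $r'=k-|\nu|$. Vandermonde's convolution gives

$$T_\mu(\sigma^n\phi_\nu)=\binom\nu\mu\binom{r'}{r}z^{\nu-\mu}\sigma^{n+r'},\qquad\text{where }\binom\nu\mu=\prod_i\binom{\nu_i}{\mu_i}.$$

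This vanishes unless $\nu\ge\mu$ coordinatewise and $r'\ge r$. Those two conditions force $\nu=\mu$, and in that case the value is $\sigma^{n+r}$.

Now let

$$a=(d-1-\mu_1,\ \dots,\ d-1-\mu_{m-1},\ d-1-k).$$

Its entries lie between $0$ and $d-1$, and $|a|=n+r$. For an integer polynomial $p$, let $\theta_\mu(p)$ be the coefficient of $y^a$ when $T_\mu p$ is expanded in the original variables $y_1,\dots,y_m$.

By the Leibniz rule, for $i<m$ the operator $T_\mu$ sends multiples of $y_i^d$ to multiples of $y_i^{d-\mu_i}$. It has total order at most $k$, so it sends multiples of $y_m^d$ to multiples of $y_m^{d-k}$. None of these multiples contains the monomial $y^a$. Hence $\theta_\mu$ is a well-defined integer-valued functional on $H_{n+k}$, and

$$\theta_\mu(\sigma^n\phi_\nu)=c_\mu\delta_{\mu\nu},\qquad c_\mu=\frac{|a|!}{a_1!\cdots a_m!}. \tag{13}$$

Let $s_2(j)$ be the sum of the binary digits of $j$, so that $s_2(j)\le\log_2(j+1)$. By Legendre's formula, the exponent of 2 in $c_\mu$ is

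$$\sum_is_2(a_i)-s_2(|a|)\le m\log_2d .$$

This exponent is an integer, so it is at most $v$.

Let $B$ be the square matrix of $\sigma^n:H_k\to H_{n+k}$, using the basis $\phi_\mu$ of $H_k$ and the monomial basis of $H_{n+k}$. Equation (13) says that $\Theta B=\operatorname{diag}(c_\mu)$ for an integer matrix $\Theta$. Thus $B$ is invertible over $\mathbb Q$, and

$$2^vB^{-1}=\operatorname{diag}(2^v/c_\mu)\,\Theta$$

has entries in $\mathbb Z_{(2)}$. Over $\mathbb Z_{(2)}$, every $2^vy^\beta$ of degree $n+k$ is therefore a multiple of $\sigma^n$ modulo $(y_1^d,\dots,y_m^d)$. **QED.**

### A.7 Proof of Theorem 5.3

By (3), we may assume $M=m\le N/2$. We use induction on $m$. The case $m=1$ follows from $\gamma(1,N)=N$.

For $m\ge2$, put

$$d=\lfloor N/2\rfloor,\qquad v=\lfloor m\log_2d\rfloor,\qquad k=(2^m-1)v+\binom m2,\qquad \ell=4m(2^m-1)\log_2N .$$

Since $v\le m\log_2N-m$ and $2^m-1\ge m$, we have

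$$4k\le\ell-2m^2-2m. \tag{14}$$

*Case 1: $k\le d-1$.* Put $n=m(d-1)-2k\ge0$, and suppose for contradiction that $\gamma(m,2d)\le2n$. Work in the ring $D$ of Lemma 5.1, in which odd integers are units. Let $\mathfrak b=(y_1^d,\dots,y_m^d)D$ and $w=2^v\Delta$.

Substitute the elements $y_i\in D$ into Lemma 5.2, multiply by $\Delta$, and apply (6). This gives

$$w\,y^\beta\in\mathfrak b\qquad\text{whenever }|\beta|=n+k. \tag{15}$$

By (5), $\operatorname{ord}w=k$. We can therefore write $w=\sum_{|\alpha|=k}w_\alpha y^\alpha$ with $w_\alpha\in D$, and at least one $w_\alpha$ is a unit. Fix such an $\alpha$ and set $\beta_i=d-1-\alpha_i\ge0$. Then $|\beta|=n+k$.

Every other index of degree $k$ exceeds $\alpha$ in some coordinate, so

$$w\,y^\beta\equiv w_\alpha(y_1\cdots y_m)^{d-1}\pmod{\mathfrak b}.$$

By (F4), the right side is not in $\mathfrak b$. This contradicts (15), so $\gamma(m,2d)\ge2n+1$. Using (3) and (14),

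$$\gamma(m,N)\ge2n+1\ge m(N-3)-4k+1\ge m(N-m)+1-\ell .$$

*Case 2: $k\ge d$.* Here (14) gives $\ell\ge4d+2\ge2N$. The error term in (7) for the pair $(m-1,N-1)$ is at most $\ell/2$. By (3) and the induction hypothesis,

$$\gamma(m,N)\ge(m-1)(N-m)+1-\ell/2\ge m(N-m)+1-\ell .$$

This proves (7). Part 2 follows from Lemma 3.1.

For part 1, apply part 2 to the fixed starts. This gives a projection $P$ with every $W_jPW_j^T$ singular. Choose $\Sigma$ with the prescribed spectrum and with $P^*=P$, and apply Lemma 2.1. The final assertion follows from (2) and (7). **QED.**

### A.8 Proof of Corollary 5.5

Suppose that $\mathrm{Gr}(m,N)$ is covered by $q$ open sets, on each of which the subspaces can be oriented continuously. Take a partition of unity $\chi_j$ subordinate to this cover. Set $f_j(U)=\pm\chi_j(UU^T)$, with the positive sign when $U$ has the orientation chosen on the $j$th set. These functions are odd and have no common zero, so $q\ge\gamma(m,N)$.

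A double cover of a space is trivial over any open set that is contractible within that space. Applying this to the cover by oriented subspaces gives

$$\operatorname{cat}\mathrm{Gr}(m,N)\ge\gamma(m,N)-1.$$

The lower bound now follows from (7). The upper bound holds because the category of a connected manifold is at most its dimension.

For even $m$, map $\mathrm{Gr}(m,N)$ to $SO(N)$ by $P\mapsto I_N-2P$. The Clifford product of an oriented orthonormal basis of the range of $P$ is a lift of $I_N-2P$ to $\mathrm{Spin}(N)$. This lift changes sign with the orientation. The spin cover thus pulls back to the cover by oriented subspaces, and the same argument gives

$$\operatorname{cat}SO(N)\ge\gamma(m,N)-1.$$

For large $N$, take the largest even $m$ with $2^m\le N/(\log_2N)^2$. Then $m=\log_2N-O(\log\log N)$, and the error term in (7) is at most $4N$. This gives the stated bound on $\operatorname{cat}SO(N)$.

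Finally, the mod 2 cohomology ring of $SO(N)$ is the tensor product, over odd $i<N$, of the rings $\mathbb F_2[t_i]/(t_i^{n_i})$. Here $n_i$ is the least power of two with $i\,n_i\ge N$ (Hatcher, 2002, section 3.D). The cup-length is therefore

$$\sum_{i<N,\ i\text{ odd}}(n_i-1)=\sum_{j\ge0}2^j\,\#\{i\text{ odd}:\ 2^ji<N\}=\tfrac12N\log_2N+O(N).$$

**QED.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $M$, $m$ | Number of inputs, number of outputs, $\min(M,N-M)$ |
| $W$, $K$, $\Sigma$ | Weight, decay and covariance matrices |
| $P$, $P^*$ | Orthogonal projection of rank $M$, principal projection |
| $\mathrm{Gr}(M,N)$ | Space of real orthogonal projections of rank $M$ |
| $\rho(M,N)$ | Least length of a complete list of starts |
| $\gamma(M,N)$ | Least number of odd functions with no common zero |
| $b(M,N)$ | The lower bound in (7) |
| $E$, $+_F$ | Morava $E$-theory of height $m$, its formal group law |
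| $D$, $\operatorname{ord}$ | Drinfeld's ring, order of vanishing in it |
| $\operatorname{cat}$ | Lusternik–Schnirelmann category |
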